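# One-shot sparse regression: the exact price of a single round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax risk of distributed sparse regression with one round of communication, over all protocols whose messages are asymptotically shorter than the data. The design is isotropic Gaussian, and each of many machines holds $n$ samples. One round attains the centralized mean squared error, constant included, exactly when $n\ge(2-o(1))\,s\log(p/s)$. The threshold does not depend on the number of machines. Above it, a weighted average of debiased lassos is optimal. Below it, every protocol loses a factor that grows exponentially in $s\log(p/s)/n$. We determine the factor for every $\ell_q$ norm.

## 1. Introduction

Large regression datasets are often stored in pieces, and moving the pieces can cost more than analysing them. The cheapest remedy is a *one-shot* protocol: each of $m$ machines compresses its $n$ samples into one message, and a server estimates the coefficients from the messages. The basic question is how much worse this is than pooling all $N=mn$ samples.

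In low dimensions, Zhang, Duchi and Wainwright (2013) and Rosenblatt and Nadler (2016) showed that averaging local estimators loses nothing to first order if $m$ is not too large. Lee, Liu, Sun and Taylor (2015), and concurrently Battey et al. (2018), treated $s$-sparse regression in dimension $p\gg n$ by averaging debiased lassos. Lee et al. obtain the centralized rate when $m\lesssim n/(s^2\log p)$. With a sparse inverse covariance, they obtain the $\ell_2$ rate when $m\lesssim n/(s\log p)$. Wang et al. (2017) and Jordan, Lee and Yang (2019) relax such conditions by using more rounds, and Fonseca and Nadler (2023) shorten the messages for support recovery. When the design covariance is known, sample splitting makes debiasing exact (see Cai and Guo, 2017). The rate then survives for large $m$, provided $n\gtrsim s\log(p/s)$.

These are sufficient conditions for particular estimators. Exact efficiencies are available for averaged least squares and ridge regression (Dobriban and Sheng, 2020, 2021). In sparse regression, the exact centralized risk is available when $N\gg s\log(p/s)$ (Su and Candès, 2016; Guo et al., 2024). To our knowledge, it was not known when one round can match this risk, or how well one round can do otherwise.

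We answer both questions for the isotropic Gaussian design. Suppose $s\log(p/s)/n\to\delta$. Among all one-shot protocols with $o(np)$ bits per machine, the minimax $\ell_q$ error is the centralized one multiplied by
$$
\Lambda_q(\delta):=\sup_{0\le u<1}(1-u)^{1/q}e^{\delta u}.
$$
To see where this comes from, give $us$ of the coefficients a total energy just below $e^{2\delta u}-1$. No single machine can find them, so they inflate the noise variance by $e^{2\delta u}$. The server can find them, but by then the data have been compressed. The other $(1-u)s$ coefficients hide just below the inflated detection threshold. We prove that no message undoes this inflation, and that no signal causes a larger one.

## 2. Background on the model and the minimax risk

We observe $N$ independent samples from the model $y=x^T\beta+z$, where $z\sim N(0,1)$ is independent of $x$. Limits are taken as $p\to\infty$. We assume

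- **(A1)** $x\sim N(0,\Sigma)$, where $\Sigma$ is known, has eigenvalues bounded away from $0$ and $\infty$, and is scaled so that $\max_j(\Sigma^{-1})_{jj}\le1$;
- **(A2)** $s\to\infty$, $s/p\to0$, and $s\log(p/s)/n\to\delta\in[0,\infty)$;
- **(A3)** $\beta\in\mathcal B:=\{\|\beta\|_0\le s,\ \|\beta\|_2\le R\}$, where $e^\delta\le R\le p^{O(1)}$;
- **(A4)** $\log(Np)=o(\min\{m,n\})$.

Thus $s=o(n)$, and $m$ may range from slightly more than $\log p$ to $e^{o(n)}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|h\|_\Sigma^2=h^T\Sigma h$, and $\phi_v$ for the $N(0,vI)$ density. Constants $c,C$ may depend on quantities that are held fixed. All $o(\cdot)$ terms are uniform over $\beta\in\mathcal B$.

**Definition 2.1.** In a *one-shot protocol with $B$ bits*, machine $k$ maps its data to a message $M_k\in\{0,1\}^B$, and the server maps $(M_1,\dots,M_m)$ to an estimate $\hat\beta$. The maps are arbitrary and may use shared randomness. For $1\le q<\infty$, let
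$$
\mathcal R_q(B):=\inf_{\text{protocols}}\ \sup_{\beta\in\mathcal B}\bigl(\mathbf E\|\hat\beta-\beta\|_q^q\bigr)^{1/q}.
$$
Define $\mathcal R_\infty(B)$ in the same way using $\mathbf E\|\hat\beta-\beta\|_\infty$.

The benchmarks are
$$
r_q:=s^{1/q}\Bigl(\frac{2\log(p/s)}N\Bigr)^{1/2},\qquad r_\infty:=\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt{2N}}.
$$
They are familiar from the sparse normal means model (Donoho et al., 1992; Butucea et al., 2018). When $\Sigma=I$, the centralized minimax risk is $(1+o(1))r_q$; see Remark 5.5.

**Theorem 2.2.** *Assume (A1)–(A4), and let $Cp\log(Np)\le B=o(np)$ for a large enough constant $C$. For each fixed $q\in[1,\infty]$, $\limsup\mathcal R_q(B)/r_q\le\Lambda_q(\delta)$. When $\Sigma=I$,*
$$
\frac{\mathcal R_q(B)}{r_q}\to\Lambda_q(\delta)=
\begin{cases}
1,& q<\infty,\ q\delta\le1,\\[2pt]
\bigl(e^{q\delta-1}/(q\delta)\bigr)^{1/q},& q<\infty,\ q\delta>1,\\[2pt]
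e^\delta,& q=\infty.
\end{cases}
$$

So one round is free in $\ell_1$ down to $n=s\log(p/s)$, and in $\ell_2$ down to $n=2s\log(p/s)$. In $\ell_\infty$ it is free only when $n\gg s\log(p/s)$. At $\delta=1,2,4$, the mean squared error is inflated by about $1.4$, $5$ and $137$.

Theorem 2.2 follows from Theorems 4.3 and 5.4. The lemmas are proved in the appendix.

## 3. Averaging debiased lassos with weights

All our protocols have the same form. Each machine sets aside a holdout of $\lceil\eta n\rceil$ samples, where $\eta:=(\log(Np)/n)^{1/4}\to0$. For each sample $i$ in a fixed subset of the rest, it forms a *pilot* estimate $b_i$ that uses neither sample $i$ nor the holdout. Let $w_i$ be the reciprocal of the mean squared residual of $b_i$ on the holdout. The machine sends
$$
A=\frac1n\sum_iw_i,\qquad T=\frac1n\sum_iw_i\bigl\{b_i+\Sigma^{-1}x_i(y_i-x_i^Tb_i)\bigr\}.
$$
Each of these $p+1$ numbers is clipped to $\pm(Np)^C$ and rounded to a multiple of $(Np)^{-C}$. This takes $O(p\log(Np))$ bits.

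The server averages over machines and forms $\bar\beta=\bar T/\bar A$. It outputs zero if $\bar A=0$. For $q<\infty$, it fixes $\varepsilon>0$ and hard-thresholds $\bar\beta$ at
$$
(1+\varepsilon)\bigl(2\log(p/s)/(N\bar A)\bigr)^{1/2}.
$$
For $q=\infty$, it soft-thresholds at $(\sqrt{\log p}-\sqrt{\log s})/(2N\bar A)^{1/2}$. Clipping each coordinate to $[-R,R]$ then gives $\hat\beta$.

For the analysis, put
$$
h_i=\beta-b_i,\qquad v_i=1+\|h_i\|_\Sigma^2,\qquad \zeta_i=y_i-x_i^Tb_i .
$$
Call an event *negligible* if its probability is smaller than every fixed power of $1/(Np)$. The variable $1/(w_iv_i)$ is a normalized chi-square. Hence, off a negligible event, $|w_iv_i-1|\le\eta$ for every pilot on every machine. In the analysis we therefore replace $w_i$ by its projection onto $[(1-\eta)/v_i,(1+\eta)/v_i]$. The pair $(w_i,b_i)$ remains independent of sample $i$, so
$$
Z:=T-A\beta=\frac1n\sum_iw_i(\Sigma^{-1}x_i\zeta_i-h_i)
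$$
has mean exactly zero. The number $\alpha:=\mathbf EA$ will be the efficiency of a machine. Finally, define the fraction of large coefficients by
$$
\kappa^2:=\frac{\log(p/s)}{n\sqrt m},\qquad S_+:=\{j:|\beta_j|>\kappa\},\qquad u(\beta):=\frac{|S_+|}s .
$$
The other coefficients have total energy at most $s\kappa^2=o(1)$.

**Lemma 3.1.** *Assume (A1)–(A4). Suppose that, uniformly over $\beta\in\mathcal B$,*

1. *$\alpha\ge c>0$;*
2. *$\sqrt nZ_j$ has subexponential norm at most $C$ for every $j$;*
3. *$n\mathbf EZ_j^2\le\alpha+\Delta_j+o(1)$ whenever $\beta_j=0$, where $\Delta_j\ge0$ and $\sum_j\Delta_j\le C$.*

*Then, for $q<\infty$,*
$$
\mathbf E\|\hat\beta-\beta\|_q^q\le\bigl\{(1+\varepsilon)^q\,(1-u(\beta))\,\alpha^{-q/2}+o(1)\bigr\}\,r_q^q .
$$
*If condition 3 holds for all $j$, the soft-thresholded estimator satisfies $\mathbf E\|\hat\beta-\beta\|_\infty\le(1+o(1))\alpha^{-1/2}r_\infty$. Neither conclusion needs the parts of (A2) and (A3) that involve $\delta$.*

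Our first pilot is the square-root lasso of Belloni, Chernozhukov and Wang (2011). It is the minimizer of least norm of
$$
\|y-Xb\|+\lambda\|b\|_1,\qquad\lambda=(2\log(p/s))^{1/2}. \tag{3.1}
$$
The next lemma is a version of the noise sensitivity bound of Donoho, Maleki and Montanari (2011) in which only the large coefficients are charged.

**Lemma 3.2.** *Assume (A2)–(A4) and $\Sigma=I$. The solution $\hat b$ of (3.1) from $n_1\asymp n$ samples satisfies*
$$
\mathbf E\,\frac1{1+\|\hat b-\beta\|^2}\ge1-\frac{2u(\beta)\,s\log(p/s)}{n_1}-o(1).
$$

Split the samples outside the holdout into $K$ nearly equal folds. For sample $i$, let $b_i$ solve (3.1) on the $K-1$ folds that do not contain $i$. This protocol runs in polynomial time.

**Theorem 3.3.** *Assume (A2)–(A4), $\Sigma=I$ and $q<\infty$. If $\delta\max\{q,2\}<1-1/K$ for a fixed $K$, the protocol above satisfies*
$$
\sup_{\beta\in\mathcal B}\bigl(\mathbf E\|\hat\beta-\beta\|_q^q\bigr)^{1/q}\le(1+\varepsilon+o(1))\,r_q .
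$$

*Proof.* Let $\delta'=\delta K/(K-1)<1/2$. Lemma 3.2 gives $\alpha\ge1-2\delta'u(\beta)-o(1)$, and hence condition 1 of Lemma 3.1. Given the other folds and the holdout, the summands of $nZ_j$ in one fold are independent and centered. Their subexponential norms are at most $Cw_i\sqrt{v_i}\le C$. The triangle inequality over the folds gives condition 2.

For condition 3, let $\beta_j=0$. Mark with a prime the quantities computed after deleting column $j$ of the local design. They are independent of that column. For each fold, the optimality conditions of the reduced problem provide a vector $\omega$ such that

- $\|\omega\|\le1$;
- $|X_l^T\omega|\le\lambda$ for every training column $X_l$ with $l\ne j$;
- $\omega^Ty$ is the optimal value.

The full objective (3.1) is at least $\omega^Ty+(\lambda-|X_j^T\omega|)|b_j|$. So if $|X_j^T\omega|<\lambda$, the full and reduced problems have the same solutions. This happens for all folds with probability at least $1-Ks/p$.

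On that event, $A=A'$ and $Z_j=Z_j':=n^{-1}\sum_iw_i'\zeta_i'x_{ij}$. By independence,
$$
n\mathbf EZ_j'^2=\frac1n\sum_i\mathbf E\,w_i'^2v_i'\le(1+\eta)\mathbf EA'=\alpha+o(1).
$$
By condition 2, the complementary event contributes $o(1)$ to $n\mathbf EZ_j^2$. Thus condition 3 holds with $\Delta_j=0$.

The result follows from Lemma 3.1, because $(1-2\delta'u)^{q/2}\ge1-\max\{q,2\}\delta'u\ge1-u$. ∎

**Remark 3.4.** For $2\le q<\infty$, Theorems 2.2 and 3.3 give a dichotomy. If $q\delta<1$, averaging debiased lassos attains the centralized risk as $\varepsilon\downarrow0$. If $q\delta>1$, no one-shot protocol with $o(np)$ bits attains it, whatever its running time.

## 4. A sequential approach to debiasing

The lasso guarantees efficiency $1-2\delta u$, and we need $e^{-2\delta u}$. To get it, each machine debiases every sample with a pilot built from the earlier samples. Such online one-step estimators are used, for example, by Luedtke and van der Laan (2016).

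With these pilots, $Z_j$ is a sum of martingale differences. Their conditional subexponential norms are at most $Cw_i\sqrt{v_i}/n\le C/n$, and
$$
n\mathbf EZ_j^2=\frac1n\sum_i\mathbf E\,w_i^2\bigl\{(\Sigma^{-1})_{jj}v_i+h_{ij}^2\bigr\}\le(1+\eta)\alpha+\Delta_j, \tag{4.1}
$$
where $\Delta_j:=n^{-1}\sum_i\mathbf Ew_i^2h_{ij}^2$. We have $\sum_j\Delta_j\le C$, since $w_i^2\|h_i\|^2\le C$. So conditions 2 and 3 of Lemma 3.1 hold for all $j$, and only $\alpha$ remains to be bounded.

The idea is that a poor pilot makes the next sample informative about $\beta$, while the total information is limited by the description length of $\beta$. For density estimation, this argument goes back to Barron; see Yang and Barron (1999). We need it for *linear* predictors, with no loss in the constant. For that we adapt the relation between information increments and posterior error in Reeves and Pfister (2019).

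**Lemma 4.1.** *Let $\Theta\subset\mathbf R^p$ be compact, with $\|\cdot\|_\Sigma$-diameter at most $D$. Let $\mathcal C\subset\mathbf R^p$ be finite, with positive weights $\pi_c$ summing to at most one. Put*
$$
\mathcal K(\beta):=\min_{c\in\mathcal C}\Bigl\{\log\frac1{\pi_c}+\frac n2\|\beta-c\|_\Sigma^2\Bigr\}.
$$
*There are randomized pilots $b_1,\dots,b_n$, where $b_i$ uses only samples $1,\dots,i-1$, such that*
$$
\frac12\sum_{i=1}^n\mathbf E\log\bigl(1+\|b_i-\beta\|_\Sigma^2\bigr)\le\mathcal K(\beta)+\frac{C_D\,n}{\log n}\quad\text{for every }\beta\in\Theta .
$$
*The constant $C_D$ depends only on $D$.*

To reduce to a set of bounded diameter, we use a crude preliminary fit. Bounds of the following type appear in Verzelen (2012).

**Lemma 4.2.** *Let $b_0$ minimize $\|y-Xb\|$ over $s$-sparse vectors, using $n_1$ samples, where $s=o(n_1)$. With probability tending to one,*
$$
\|b_0-\beta\|_\Sigma\le C\exp\{(1+o(1))\,s\log(p/s)/n_1\}.
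$$

**Theorem 4.3.** *Under (A1)–(A4), if $B\ge Cp\log(Np)$, then $\limsup\mathcal R_q(B)/r_q\le\Lambda_q(\delta)$ for every $q\in[1,\infty]$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Each machine computes $b_0$ from $\lceil\varepsilon n\rceil$ samples outside the holdout. It rounds $b_0$ to a nearby $s$-sparse rational vector, so that the construction below is measurable. By Lemma 4.2, there is a constant $D$ such that, with probability tending to one, $\beta$ lies in
$$
\Theta=\{b:\|b\|_0\le s,\ \|b-b_0\|\le D\}.
$$

For each $S\subset[p]$ with $|S|\le s$, take a $1/\log(p/s)$-net of the ball of radius $D$ around $(b_0)_S$ in $\mathbf R^S$. Choose it with at most $(1+2D\log(p/s))^s$ points, and give each point the weight
$$
\Bigl\{(s+1)\binom p{|S|}\bigl(1+2D\log(p/s)\bigr)^s\Bigr\}^{-1}.
$$
These weights sum to at most one. If $\beta\in\Theta$, the net for $S=S_+$ contains a point within $o(1)$ of $\beta$. Also $\log\binom pl\le l\log(p/s)+s$ for $l\le s$. Therefore
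$$
\mathcal K(\beta)\le(\delta u(\beta)+o(1))\,n .
$$

Apply Lemma 4.1, given $b_0$, to the remaining $n'=(1-\varepsilon-o(1))n$ samples. When $\beta\in\Theta$, Jensen's inequality gives
$$
\frac1{n'}\sum_i\mathbf E\bigl[v_i^{-1}\mid b_0\bigr]\ge\exp\Bigl(-\frac1{n'}\sum_i\mathbf E[\log v_i\mid b_0]\Bigr)\ge\exp\Bigl(-\frac{2\delta u(\beta)}{1-\varepsilon}\Bigr)-o(1).
$$
Hence $\alpha\ge(1-\varepsilon)e^{-2\delta u(\beta)/(1-\varepsilon)}-o(1)$. Apply Lemma 3.1, maximize over $u(\beta)$, and let $\varepsilon\downarrow0$. ∎

## 5. A lower bound for all one-shot protocols

In this section $\Sigma=I$. We bound a Bayes risk, so we may assume that the protocol is deterministic.

Fix $u\in(0,1)$ and $v\in(1,e^{2\delta u})$, or else take $u=0$ and $v=1$. Put
$$
\tau^2=v-1,\qquad s_1=\lfloor us\rfloor,\qquad s_2=s-s_1,\qquad d=\lfloor p/(2s)\rfloor .
$$
Among the first $\lfloor p/2\rfloor$ coordinates, take $s_1$ disjoint blocks of size $d$. Let the random vector $a$ have the entry $s_1^{-1/2}$ at one uniformly chosen position in each block, and zeros elsewhere.

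Let $\mathcal J$ be the set of the last $\lceil p/2\rceil$ coordinates. Independently of $a$, draw a uniform subset $H\subset\mathcal J$ of size $s_2-1$, and then a uniform $J\in\mathcal J\setminus H$. For $0\le t\le\mu$, set
$$
\beta(t)=\tau a+\mu\mathbf 1_H+te_J .
$$
We will have $\mu^2=O(\log p/N)$, so $\beta(t)\in\mathcal B$ for large $p$. Let $\mathbf P_t$ be the joint law of $(a,H,J)$ and the messages when the coefficient vector is $\beta(t)$.

First consider one machine that observes $y=\tau Ua+z\in\mathbf R^n$, where $U$ consists of the first $\lfloor p/2\rfloor$ columns of its design. Split the noise as
$$
z=y/v+\xi .
$$
Given $a$, the vector $\xi\sim N(0,(1-1/v)I)$ is independent of $y$. Define
$$
\Psi(x):=\sup\mathbf E\,\xi^T\Gamma\xi ,
$$
where the supremum is over measurable matrices $\Gamma=\Gamma(U,y)$ with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le x$.

**Lemma 5.1.** *Under (A2), $\Psi(x)=o(n)$ whenever $x=o(n)$.*

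The condition $v<e^{2\delta u}$ is the all-or-nothing threshold of Gamarnik and Zadik (2022) and Reeves, Xu and Zadik (2019), and our proof borrows the truncated second moment method of the latter. Failure to estimate $a$ is not enough for our purpose, because a machine might send many candidate scores and let the server choose among them. Lemma 5.1 excludes this: no subspace of dimension $o(n)$ chosen from the data captures a fixed share of $\xi$.

Given $(a,H,J)$, the Fisher information of message $k$ about $t$, at $t=0$, is
$$
\mathcal I_k:=\mathbf E_0\Bigl[\bigl(\mathbf E_0[z^TX_J\mid M_k,a,H,J]\bigr)^2\Bigm| a,H,J\Bigr].
$$
Here $z$ and the column $X_J$ belong to machine $k$. The next lemma is a conditional form of the Fisher information bound of Barnes, Han and Özgür (2020).

**Lemma 5.2.** *For any $v\ge1$ and large $p$, there are nonnegative random variables $\mathcal I_k'$ with*
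$$
\sqrt{\mathcal I_k}\le\sqrt{n/v}+\sqrt{\mathcal I_k'},\qquad\mathbf E\,\mathcal I_k'\le\Psi(4B/p).
$$

When $B=o(np)$, the two lemmas and Minkowski's inequality give
$$
\sum_k\mathcal I_k\le N/v+o_P(N). \tag{5.1}
$$

**Lemma 5.3.** *Assume (5.1), $N\mu^2\to\infty$ and $n\mu^2\to0$. Let $t,t'\in[0,\mu]$. If events $E$ satisfy*
$$
\mathbf P_{t'}(E)\le\exp\Bigl(-\frac{N(t-t')^2}{2v}-cN\mu^2\Bigr)
$$
*for a fixed $c>0$, then $\mathbf P_t(E)\to0$.*

**Theorem 5.4.** *Assume (A2)–(A4), $\Sigma=I$ and $B=o(np)$. Then $\liminf\mathcal R_q(B)/r_q\ge\Lambda_q(\delta)$ for every $q\in[1,\infty]$.*

*Proof.* Fix $\varepsilon\in(0,1)$. In both cases below, $n\mu^2=O(\log p/m)\to0$.

*Finite $q$.* Take $\mu=(1-\varepsilon)(2v\log(p/s)/N)^{1/2}$, and let
$$
\hat S=\{j\in\mathcal J:|\hat\beta_j|\ge\varepsilon\mu\},\qquad E=\{J\in\hat S,\ |\hat S|\le(1+\varepsilon^{-q})s_2\}.
$$
Under $\mathbf P_0$, the messages are independent of $J$ given $(a,H)$. So $\mathbf P_0(E)=O(s/p)$, and Lemma 5.3 gives $\mathbf P_\mu(E)\to0$.

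Now work under $\mathbf P_\mu$. If $|\hat S|>(1+\varepsilon^{-q})s_2$, the false selections alone give $\|\hat\beta-\beta\|_q^q\ge s_2\mu^q$. Otherwise, each element of $H\cup\{J\}$ outside $\hat S$ contributes at least $(1-\varepsilon)^q\mu^q$. Given $H\cup\{J\}$ and the messages, $J$ is uniform on that set. Hence
$$
\mathbf E_\mu\|\hat\beta-\beta\|_q^q\ge s_2(1-\varepsilon)^q\mu^q\,(1-\mathbf P_\mu(E)). \tag{5.2}
$$
This gives $\liminf\mathcal R_q(B)/r_q\ge(1-\varepsilon)^2(1-u)^{1/q}\sqrt v$.

*The case $q=\infty$.* Passing to a subsequence, assume $\log s/\log p\to\gamma\in[0,1]$. Take
$$
t=(1-\varepsilon)(2v\log p/N)^{1/2},\qquad\mu=(1+\sqrt\gamma)\,t,\qquad\hat S=\{j\in\mathcal J:\hat\beta_j\ge\mu/2\}.
$$
Let $E_1=\{\hat S=H\cup\{J\}\}$ and $E_2=\{\hat S=H\}$. The two symmetries used above give $\mathbf P_0(E_1)=O(1/p)$ and $\mathbf P_\mu(E_2)\le1/s_2$.

Lemma 5.3 with $t'=0$ gives $\mathbf P_t(E_1)\to0$. If $\gamma>0$, the lemma with $t'=\mu$ gives $\mathbf P_t(E_2)\to0$. If $\gamma=0$, this holds because $t=\mu$. Under $\mathbf P_t$, the inequality $\|\hat\beta-\beta\|_\infty<\mu/2$ implies $E_1\cup E_2$. The risk is therefore at least
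$$
(1-o(1))\mu/2=(1-\varepsilon-o(1))\sqrt v\,r_\infty .
$$

In both cases, let $\varepsilon\downarrow0$ and $v\uparrow e^{2\delta u}$, and optimize over $u$. When $\delta=0$, use $u=0$ and $v=1$. ∎

**Remark 5.5.** For $u=0$ and $v=1$, we have $\mathcal I_k\le n$ even if the message is the whole dataset. The proof then bounds the centralized risk below by $(1-o(1))r_q$. Conversely, pooled data can be regrouped into larger machines for which $\delta=0$ and (A4) still holds. Theorem 4.3 then gives the matching upper bound.

## 6. Splitting across smaller machines

When $n\ll s\log(p/s)$, one round loses in the rate of convergence. The exponent found above continues to describe the loss.

**Theorem 6.1.** *Let $\Sigma=I$ and assume (A4). Suppose that*
$$
s\to\infty,\quad s\le p^{1/5},\quad s\le n=o(s\log(p/s)),\quad m\ge n^2\log p,\quad\sqrt n\le R\le p^{O(1)},
$$
*and that $B\ge Cp\log(Np)$. For fixed $q\in[1,\infty]$ and $\varepsilon\in(0,1)$, and large $p$,*
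$$
\mathcal R_q(B)\ge c\,r_q\min\bigl\{(p/s)^{(1-\varepsilon)s/n},\ (np/B)^{1/2}\bigr\}.
$$
*If also $s=o(n)$, then $\mathcal R_q(B)\le C\,r_q\,(p/s)^{(1+\varepsilon)s/n}$.*

The term $(np/B)^{1/2}$ corresponds to keeping only $B/p$ samples from each machine. When it is the smaller term, a message is worth no more, up to a constant, than that many raw samples.

For the lower bound, we use the prior of Section 5 with
$$
u=1-\varepsilon/3,\qquad v=\min\{(p/s)^{2(1-\varepsilon)s/n},\,n\}.
$$

**Lemma 6.2.** *For this prior and large $p$, $\Psi(x)\le2x$ for all $x\ge1$.*

*Proof of Theorem 6.1.* Let $\bar{\mathcal I}=n/v+B/p\ge1$. Lemmas 5.2 and 6.2 give $\mathbf E\mathcal I_k\le C\bar{\mathcal I}$. Take $\mu^2=c_0\log p/(m\bar{\mathcal I})$ for a small constant $c_0$. Then $n^2\mu^2\le1$ and $\beta(\mu)\in\mathcal B$.

By the expansion (A.4) in the appendix, the likelihood ratio of message $k$, for $t=\mu$ against $t=0$, has second moment at most
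$$
1+2\mu^2\mathcal I_k+Cn^2\mu^4\le\exp\{C\mu^2(\mathcal I_k+1)\}.
$$
With probability at least $3/4$, we have $\sum_k\mathcal I_k\le Cm\bar{\mathcal I}$. On that event the product of the second moments is at most $p^{1/2}$, if $c_0$ is small. By Cauchy–Schwarz, $\mathbf P_0(E)=O(s/p)$ implies $\mathbf P_\mu(E)\le1/4+o(1)$.

For finite $q$, (5.2) now gives $\mathcal R_q(B)\ge cs^{1/q}\mu$. For $q=\infty$, under $\mathbf P_\mu$ an error below $\mu/2$ implies $E_1$, so $\mathcal R_\infty(B)\ge c\mu$. Both bounds are of order $r_q(n/\bar{\mathcal I})^{1/2}$. Since $np/B\le n$, this proves the lower bound.

For the upper bound, compute $b_0$ from $\lfloor(1-\varepsilon/3)n\rfloor$ samples. By Lemma 4.2, with probability tending to one,
$$
\|b_0-\beta\|\le D:=(p/s)^{(1+\varepsilon)s/n}.
$$
Add independent $N(0,D^2-1)$ noise to the remaining responses, and divide them by $D$. They then follow the model with coefficient vector $\beta/D$ and unit noise. Use the pilot $b_0/D$ for all of them outside the holdout. Then $\alpha\ge\varepsilon/7$ for large $p$, and (4.1) applies. Lemma 3.1 estimates $\beta/D$ with risk at most $Cr_q$. Multiply the estimate by $D$. ∎

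## 7. Summary and discussion

For a known Gaussian design and many machines, the cost of one round is set by the local sample size. In the isotropic model, averaging debiased lassos loses nothing in mean squared error above $n=2s\log(p/s)$. Below that point, Theorem 2.2 gives the unavoidable loss.

A second round removes the loss in Theorem 2.2. The server can use $o(m)$ machines to obtain an estimate $b$ with $\|b-\beta\|=o_P(1)$, and send it to the others as their pilot. Conditionally on an event of probability tending to one, Lemma 3.1 then applies with $\alpha=1-o(1)$.

Braverman et al. (2016) show that the centralized rate requires about $\min\{n,p\}$ bits per machine. Lee et al. use this to conclude that their method is communication-optimal when $p\lesssim n$. For $p\gg n$, our results show a jump in the one-round communication needed to match the centralized mean squared error. Above the threshold, $O(p\log(Np))$ bits per machine suffice. Below it, $\Omega(np)$ bits are necessary, which is the order of the number of entries in the local design.

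Our assumptions on the design are stronger than those of Lee et al., who allow subgaussian predictors with unknown covariance. Our upper bound covers known covariances, and it is matched at $\Sigma=I$. We do not treat $m=O(\log p)$. The pilots of Section 4 are not computationally efficient, and we do not know whether a polynomial-time protocol can attain $\Lambda_2(\delta)$ for $\delta>1/2$.

## Appendix A. Proofs of lemmas

**Proof of Lemma 3.1.** The loss is at most polynomial in $p$, and $r_q\ge N^{-1/2}$. So negligible events can be ignored. By Hoeffding's inequality and (A4), $|\bar A/\alpha-1|\le(\log(Np)/m)^{1/4}$ off a negligible event. By condition 2, no message is clipped off a negligible event. Let $G_j=(N/\alpha)^{1/2}\bar Z_j$, where $\bar Z$ is the average over machines. Allowing for rounding,
$$
(N\alpha)^{1/2}(\bar\beta_j-\beta_j)=(1+o(1))G_j+o(1),
$$
with deterministic bounds on the $o(1)$ terms. We measure all errors in units of $(N\alpha)^{-1/2}$.

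Each $G_j$ is a normalized sum of $m$ independent centered subexponential variables. So each fixed moment of $G_j$ is bounded, and
$$
\log\mathbf Ee^{\theta G_j}\le\tfrac12\theta^2\mathbf EG_j^2+C|\theta|^3/\sqrt m\qquad\text{for }|\theta|\le c\sqrt m .
$$
All but $O(1/\varepsilon)$ of the coordinates covered by condition 3 have $\mathbf EG_j^2\le1+\varepsilon/2$. Since $\log p=o(m)$, these coordinates satisfy
$$
\mathbf Ee^{\theta G_j}\le e^{(1+\varepsilon)\theta^2/2}\qquad\text{for }|\theta|\le2\sqrt{\log p}. \tag{A.1}
$$

Let $q<\infty$. The threshold is $(1+\varepsilon+o(1))\sqrt{2\log(p/s)}$. We bound the loss on three groups of coordinates.

1. *Zero coefficients.* One that satisfies (A.1) survives thresholding with probability at most $2(s/p)^{1+\varepsilon-o(1)}$. By Hölder's inequality and the moment bounds, these coordinates contribute $o(s)$ in total. The exceptional ones contribute $O(1)$.
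2. *Large coefficients.* The threshold is less than half of $(N\alpha)^{1/2}\kappa$. So thresholding at most doubles the error on $S_+$, and this group contributes $O(s)$.
3. *Other nonzero coefficients.* There are at most $(1-u(\beta))s$ of them. Each error is at most the threshold plus $2|G_j|+1$. So each contributes at most $(1+\varepsilon+o(1))^q(2\log(p/s))^{q/2}$.

Adding the three bounds proves the first claim.

Now let $q=\infty$. Consider at most $l$ coordinates that satisfy (A.1), where $l\in\{s,p\}$. Chernoff's bound with $\theta=(2\log l/(1+\varepsilon))^{1/2}$ gives
$$
\Pr\bigl(\max_j|G_j|>\sqrt{2(1+\varepsilon)\log l}+x\bigr)\le2e^{-\theta x}.
$$
Thus the excess has bounded mean, even after we include the exceptional coordinates. Soft-thresholding shrinks errors off the support by the threshold. It increases errors on the support by at most the threshold. Both kinds of error are therefore at most
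$$
(\sqrt{\log p}+\sqrt{\log s})/\sqrt2+(\varepsilon+o(1))\sqrt{\log p},
$$
plus a term of bounded mean. Since $\varepsilon$ is arbitrary, the second claim follows. ∎

**Proof of Lemma 3.2.** Let $W=[z,X]$, with columns indexed by $0,\dots,p$. Let $S$ be the support of $\beta$, and put $S_0=S\cup\{0\}$. We use Gordon's inequality (Gordon, 1988; see Thrampoulidis, Oymak and Hassibi, 2015). For continuous $f$ and independent standard Gaussian vectors $g\in\mathbf R^{n_1}$ and $g'\in\mathbf R^{p+1}$, it states that
$$
\Pr\Bigl(\min_{\|\theta\|=1}\{\|W\theta\|+f(\theta)\}<x\Bigr)\le2\Pr\Bigl(\|g\|+\min_{\|\theta\|=1}\{\theta^Tg'+f(\theta)\}\le x\Bigr).
$$
Take $f(\theta)=\lambda\|\theta_{S_0^c}\|_1$. The last minimum is at least $-V^{1/2}$, where
$$
V=\|g'_{S_0}\|^2+\sum_{j\notin S_0}(|g_j'|-\lambda)_+^2,\qquad\mathbf EV\le s+1+pe^{-\lambda^2/2}=o(n).
$$
Hence $\|W\theta\|+f(\theta)\ge(1-o_P(1))\sqrt{n_1}$ for all unit vectors $\theta$.

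Put $h=\beta-\hat b$ and $\theta=(1,h)/(1+\|h\|^2)^{1/2}$. Then $W\theta$ is a positive multiple of the residual vector. The optimality conditions give $\omega$ with
$$
\|\omega\|\le1,\qquad\omega^TW\theta=\|W\theta\|,\qquad X^T\omega\in\lambda\,\partial\|\hat b\|_1 .
$$
Define $\psi_j=W_j^T\omega/\sqrt{n_1}$ for $j\in S_0$, and $\psi_j=0$ otherwise. For $j\notin S_0$ we have $\theta_jW_j^T\omega=-\lambda|\theta_j|$. Therefore
$$
\psi^T\theta=\{\|W\theta\|+f(\theta)\}/\sqrt{n_1}\ge1-o_P(1).
$$
Also $\|\psi\|\le\|W_{S_0}\|/\sqrt{n_1}=1+o_P(1)$. It follows that $\|\psi-\theta\|=o_P(1)$, and so
$$
1-\frac1{1+\|h\|^2}=\sum_{j\ge1}\theta_j^2=\sum_{j\in S_+}\psi_j^2+\sum_{j\in S\setminus S_+}\psi_j\theta_j+o_P(1).
$$
The first sum on the right is at most $|S_+|\lambda^2/n_1$. Since $\psi_j\hat b_j\ge0$, the second is at most $\|\psi\|\sqrt s\,\kappa=o_P(1)$. The left side is bounded, so we may take expectations. ∎

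**Proof of Lemma 4.1.** By whitening, assume $\Sigma=I$. Constants here depend only on $D$. First let $\beta$ have a finitely supported prior on $\Theta$. Let $b_i$ and $V_i$ be its posterior mean and covariance given the first $i-1$ samples. In Steps 1–3 we condition on these samples, and write
$$
V=V_i,\qquad h=\beta-b_i,\qquad x=x_i,\qquad\zeta=x^Th+z_i .
$$

*Step 1: the posterior covariance is usually small in Frobenius norm.* We have $b_{i+1}-b_i=\mathbf E[h\mid x,\zeta]$. Gaussian moment formulas give
$$
\mathbf E[h^TVx\,\zeta]=\operatorname{tr}V^2,\qquad\mathbf E\bigl[\|Vx\|^2\zeta^2\bigr]=(1+\operatorname{tr}V)\operatorname{tr}V^2+2\operatorname{tr}V^3\le(1+3D^2)\operatorname{tr}V^2 .
$$
By Cauchy–Schwarz, $\mathbf E\|b_{i+1}-b_i\|^2\ge\operatorname{tr}V^2/(1+3D^2)$. Unconditionally, $(b_i)$ is a martingale in a set of diameter $D$. Hence $\sum_i\mathbf E\operatorname{tr}V_i^2\le C$, and
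$$
\sum_{i\le n}\mathbf E\|V_i\|_F\le C\sqrt n. \tag{A.2}
$$

*Step 2: the residual is nearly independent of the predictor.* Let $f_x$ be the density of $\zeta$ given $x$, and let $f=\mathbf Ef_x=\mathbf E\phi_{1+\|h\|^2}$. Let $h'$ be an independent copy of $h$. The characteristic functions satisfy
$$
\mathbf E|\hat f_x(\theta)-\hat f(\theta)|^2=e^{-\theta^2}\,\mathbf E\bigl[e^{-\theta^2\|h-h'\|^2/2}-e^{-\theta^2(\|h\|^2+\|h'\|^2)/2}\bigr]\le\theta^2e^{-\theta^2}\,\mathbf E|h^Th'| .
$$
Since $\mathbf E|h^Th'|\le\|V\|_F$, Plancherel's theorem gives $\mathbf E\int(f_x-f)^2\le\|V\|_F$.

The mutual information between $\zeta$ and $x$ is
$$
\mathrm{MI}(\zeta;x)=\mathbf E\int\{f_x\log(f_x/f)-f_x+f\}.
$$
We have $f\ge c\phi_1$ and $f_x\le\phi_1(0)$. For $|t|\le L$, bound the integrand by $(f_x-f)^2/f$. For $|t|>L$, bound it by $C(1+t^2)f_x+f$, and use the bounded fourth moment of $f$. For $L\ge1$, this gives
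$$
\mathrm{MI}(\zeta;x)\le C\bigl(e^{L^2/2}\|V\|_F+L^{-2}\bigr).
$$

*Step 3: a large error makes the sample informative.* Write $\mathrm{Ent}$ for differential entropy. Then
$$
\mathrm{MI}(\beta;x_i,y_i)=\mathrm{Ent}(\zeta)-\mathrm{MI}(\zeta;x)-\mathrm{Ent}(z_i)\ge\tfrac12\mathbf E\log(1+\|h\|^2)-\mathrm{MI}(\zeta;x).
$$
The inequality holds because $\mathrm{Ent}(\zeta)\ge\mathrm{Ent}(\zeta\mid h)$, and $\zeta$ is $N(0,1+\|h\|^2)$ given $h$.

*Step 4: summing.* Average over the past and sum over $i$. Using (A.2) and $L^2=\frac12\log n$,
$$
\frac12\sum_i\mathbf E\log(1+\|b_i-\beta\|^2)\le\mathrm{MI}(\beta;\text{data})+\frac{Cn}{\log n}.
$$
Let $P_\beta$ be the law of the data, and let $Q$ be the normalized mixture of the $P_c$ with weights $\pi_c$. Then $Q\ge\pi_cP_c$ for each $c$, so
$$
\mathrm{MI}(\beta;\text{data})\le\mathbf E\,\mathrm{KL}(P_\beta\|Q)\le\mathbf E\,\mathcal K(\beta).
$$

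*Step 5: removing the prior.* Fix a finite set $\Theta_0\subset\Theta$. Consider randomized pilots with values in the convex hull of $\Theta$. Their cumulative risks minus $\mathcal K$ form a bounded convex subset of $\mathbf R^{\Theta_0}$. By Step 4 and the minimax theorem, one rule makes every coordinate at most $Cn/\log n+1$.

The loss is bounded and Lipschitz, and $\mathrm{TV}(P_\beta,P_{\beta'})\le\sqrt n\|\beta-\beta'\|$. So the risks of all these rules are equicontinuous in $\beta$. The function $\mathcal K$ is also continuous. Taking $\Theta_0$ to be a fine enough net completes the proof. ∎

**Proof of Lemma 4.2.** Let $\delta_1=s\log(ep/s)/n_1$, so that $\binom ps\le e^{\delta_1n_1}$. Fix a candidate support of size $s$. For $b$ supported there, we can write $y-Xb=W\theta$. Here $W$ is a standard Gaussian matrix with $n_1$ rows and at most $l=2s+1$ columns, and $\|\theta\|^2=1+\|b-\beta\|_\Sigma^2$.

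Let $L=4+2\sqrt{\delta_1}$. Gaussian concentration gives
$$
\Pr(\|W\|>L\sqrt{n_1})\le e^{-2(1+\delta_1)n_1}.
$$
For a unit vector $\theta$ and $0<x<1$, we have $\Pr(\|W\theta\|\le2x\sqrt{n_1})\le(4x)^{n_1}$. Take an $(x/L)$-net of the sphere with at most $(3L/x)^l$ points, where $x$ is defined by
$$
x^{n_1-l}=(3L)^{-l}\,8^{-n_1}e^{-\delta_1n_1}.
$$
Apply a union bound over net points and supports. With probability tending to one, every such $W$ has least singular value at least $x\sqrt{n_1}$.

With probability tending to one we also have $\|y-Xb_0\|\le\|z\|\le2\sqrt{n_1}$. Then $\|b_0-\beta\|_\Sigma\le2/x$. Finally, $\log(1/x)\le(1+o(1))\delta_1+C$, because $l=o(n_1)$. ∎

**Proof of Lemma 5.1.** If $v=1$, then $\xi=0$. So assume $v>1$.

*Step 1: likelihood ratios.* Let $Q$ be the law under which $U$ is standard Gaussian and $y\sim N(0,vI)$ is independent of $U$. Given $a$, the data have density
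$$
L_a=\phi_1(y-\tau Ua)/\phi_v(y)
$$
with respect to $Q$. Let $L$ be the average of $L_a$ over the prior. For a set $F$ of blocks, let $a_F$ be the restriction of $a$ to them, and put
$$
\rho=|F|/s_1,\qquad v_F=v-\rho\tau^2,\qquad L_{a,F}=\frac{\phi_{v_F}(y-\tau Ua_F)}{\phi_v(y)}=\mathbf E_Q[L_a\mid y,Ua_F].
$$
Under the model, $\log L_{a,F}$ equals $\frac n2\log(v/v_F)$ plus half the difference of two $\chi_n^2$ variables. Concavity of the logarithm gives $v/v_F\le v^\rho$.

Suppose that $a$ and $a'$ agree exactly on the blocks in $F$. Put $z'=y-\tau Ua'$ and $\xi'=z'-y/v$. Under $Q$, the vectors $y$, $Ua_F$, $U(a-a_F)$ and $U(a'-a_F)$ are independent. So $L_aL_{a'}/L_{a,F}$ is the density of a probability measure $\tilde P_F$.

Under $\tilde P_F$, the triple $(y,Ua_F,z)$ has its law under the model, and $z'$ is a conditionally independent copy of $z$ given $(y,Ua_F)$. The conditional mean of $z$ is $(y-\tau Ua_F)/v_F$. Thus the pairs $(\xi_i,\xi_i')$ are independent centered Gaussian pairs, with variances at most one and
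$$
\tilde{\mathbf E}_F\,\xi_i\xi_i'=1/v_F-1/v\le\rho .
$$

*Step 2: two posterior draws give nearly orthogonal vectors.* Fix $\gamma\in(0,1)$ and a small $\nu>0$. Let $\mathcal G$ be the event that
$$
\|\xi\|^2\le2n,\qquad L\ge e^{-\nu n},\qquad L_{a,F}\le v^{\rho n/2}e^{\nu n}\ \text{ for all }F .
$$
We have $\Pr(L<e^{-\nu n})\le e^{-\nu n}$, and there are $2^{s_1}=e^{o(n)}$ sets $F$. Chi-square tail bounds therefore give $\Pr(\mathcal G)\to1$.

Draw $a'$ from the posterior, independently of $a$ given $(U,y)$. The joint density of $(a,a',U,y)$, with respect to two independent priors and $Q$, is $L_aL_{a'}/L$. Two independent prior draws agree exactly on $F$ with probability at most $d^{-|F|}$.

Since $s_1\log d/n\to\delta u>\frac12\log v$, there is a fixed $g>0$ such that $d^{-|F|}v^{\rho n/2}\le e^{-g\rho n}$ for large $p$. Hence
$$
\Pr\bigl(\mathcal G,\ \xi^T\xi'\ge\gamma^2n/2\bigr)\le e^{2\nu n}\sum_Fe^{-g\rho n}\,\tilde P_F\bigl(\xi^T\xi'\ge\gamma^2n/2\bigr).
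$$
If $\rho\le\gamma^2/4$, Bernstein's inequality bounds the last probability by $e^{-c_1\gamma^4n}$, where $c_1$ is universal. Otherwise $e^{-g\rho n}\le e^{-g\gamma^2n/4}$. Choosing $\nu$ small enough, we obtain
$$
\Pr\bigl(\mathcal G,\ \xi^T\xi'\ge\gamma^2n/2\bigr)\le e^{-cn}. \tag{A.3}
$$

*Step 3: one direction.* Let $\theta=\theta(U,y)$ satisfy $\|\theta\|\le1$. Put
$$
E=\mathcal G\cap\{\theta^T\xi\ge\gamma\sqrt n\},\qquad\pi=\Pr(E\mid U,y).
$$
Let $E'$ be the same event with $a'$ in place of $a$. Then
$$
\begin{aligned}
\gamma^2n\pi^2&\le\bigl\|\mathbf E[\xi1_E\mid U,y]\bigr\|^2=\mathbf E[\xi^T\xi'\,1_E1_{E'}\mid U,y]\\
&\le\tfrac12\gamma^2n\pi^2+2n\Pr\bigl(\mathcal G,\ \xi^T\xi'\ge\gamma^2n/2\mid U,y\bigr).
\end{aligned}
$$
By (A.3), $\Pr(E)\le(\mathbf E\pi^2)^{1/2}\le2\gamma^{-1}e^{-cn/2}$.

*Step 4: a subspace.* Let $\sigma=(x/n)^{1/2}\to0$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\sigma$. Its rank is at most $\sigma n$, and
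$$
\xi^T\Gamma\xi\le\|\Pi\xi\|^2+\sigma\|\xi\|^2 .
$$
The unit sphere of its range has a measurable $\frac12$-net with at most $5^{\sigma n}$ points. Applying Step 3 to each point,
$$
\Pr(\|\Pi\xi\|\ge2\gamma\sqrt n)\le\Pr(\mathcal G^c)+2\gamma^{-1}5^{\sigma n}e^{-cn/2}\to0,
$$
uniformly in $\Gamma$. Since $\gamma$ is arbitrary and $\|\xi\|^2/n$ has bounded second moment, $\Psi(x)=o(n)$. ∎

**Proof of Lemma 5.2.** Work under $t=0$ and condition on $H$. Let $W$ collect the local columns indexed by $\mathcal J\setminus H$. Let $\mathcal D$ be the rest of the local data. Then $W$ is independent of $(\mathcal D,a)$.

The vector $\tilde y=\tau Ua+z$ is a function of $\mathcal D$. Write $z=\tilde y/v+\xi$. For every $(a,J)$, the variable $\tilde y^TX_J/v$ has second moment $n/v$. The triangle inequality gives the first claim, where $\mathcal I_k'$ is defined like $\mathcal I_k$ with $\xi$ in place of $z$.

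Let $g_j=\mathbf E[X_j\mid M_k,\mathcal D]$. Given $\mathcal D$, the pair $(W,M_k)$ is independent of $a$, while $\xi$ is a function of $a$. Conditioning further on $\mathcal D$ and using Jensen's inequality,
$$
\mathbf E\,\mathcal I_k'\le\mathbf E\,\xi^T\Gamma\xi,\qquad\Gamma:=\frac1{|\mathcal J\setminus H|}\sum_{j\in\mathcal J\setminus H}\mathbf E[g_jg_j^T\mid\mathcal D]\preceq I .
$$

For a standard Gaussian vector $G$ and an event $E$, Jensen's inequality gives $\exp(\theta^T\mathbf E[G\mid E])\le e^{\|\theta\|^2/2}/\Pr(E)$. So $\|\mathbf E[G\mid E]\|^2\le2\log(1/\Pr(E))$. Apply this to $W$ and each value of the message, given $\mathcal D$. The message has entropy at most $B\log2$, so
$$
\operatorname{tr}\Gamma\le\frac{2B\log2}{|\mathcal J\setminus H|}\le\frac{4B}p .
$$
Finally, $\mathcal D$ is equivalent to $(U,\tilde y)$ together with the columns in $H$. Those columns are independent of $(U,\tilde y,a)$. Conditioning on them gives $\mathbf E\,\xi^T\Gamma\xi\le\Psi(4B/p)$. ∎

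**Proof of Lemma 5.3.** Condition on $(a,H,J)$. The likelihood ratio of one machine's data, for $t$ against $0$, is
$$
\ell_t=\exp\bigl(tz^TX_J-t^2\|X_J\|^2/2\bigr).
$$
For every fixed real $r$, we have $\mathbf E_0\ell_t^r=(1-r(r-1)t^2)^{-n/2}\to1$. It follows that $\ell_t-1-tz^TX_J$ is $O(n\mu^2)$ in each fixed $L^r$ norm.

The likelihood ratio of the message is $\ell_{k,t}=\mathbf E_0[\ell_t\mid M_k]$. By Jensen's inequality, its positive and negative moments are bounded, and
$$
\bigl\|\ell_{k,t}-1-t\,\mathbf E_0[z^TX_J\mid M_k]\bigr\|_{L^r}\le C_r\,n\mu^2\qquad(r\ge1). \tag{A.4}
$$
This bound uses only $n\mu^2\to0$.

We may assume $c\le1$. Put $\nu=c/4$, and expand $x^{1+\nu}x'^{-\nu}$ to second order at $(1,1)$. The linear terms have mean zero, and the moment bounds control the remainder. This gives
$$
\mathbf E_0\bigl[\ell_{k,t}^{1+\nu}\ell_{k,t'}^{-\nu}\bigr]=1+\tfrac12\nu(1+\nu)(t-t')^2\,\mathcal I_k+O\bigl((n\mu^2)^{3/2}\bigr).
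$$
Let $Y=\log(d\mathbf P_t/d\mathbf P_{t'})$. The messages are independent given $(a,H,J)$, so
$$
\log\mathbf E_t[e^{\nu Y}\mid a,H,J]\le\tfrac12\nu(1+\nu)(t-t')^2\sum_k\mathcal I_k+o(N\mu^2).
$$

Put $x=N(t-t')^2/(2v)+cN\mu^2/2$. By (5.1), $\sum_k\mathcal I_k\le N/v+\nu N$ with probability tending to one. On that event, Markov's inequality bounds the conditional probability of $Y>x$ by
$$
\exp\bigl\{-\tfrac12\nu(c-3\nu)N\mu^2+o(N\mu^2)\bigr\}\to0 .
$$
Therefore $\mathbf P_t(E)\le e^x\mathbf P_{t'}(E)+\mathbf P_t(Y>x)\to0$. ∎

**Proof of Lemma 6.2.** We use Step 1 of the proof of Lemma 5.1, which is valid for every $v$. Put
$$
\mathcal Y=\{\|y\|^2\le2nv\},\qquad\Phi_a=\xi\xi^T-(1-1/v)I,\qquad\Xi=1_{\mathcal Y}\,\mathbf E_a[L_a\Phi_a],
$$
where $\mathbf E_a$ averages over the prior. Since $\xi$ is independent of $y$ and $\|\Gamma\|_F^2\le x$,
$$
\mathbf E\,\xi^T\Gamma\xi\le x+\mathbf E_Q\operatorname{tr}(\Gamma\Xi)+n\Pr(\mathcal Y^c)\le x+\bigl(x\,\mathbf E_Q\|\Xi\|_F^2\bigr)^{1/2}+o(1).
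$$
It suffices to show that $\mathbf E_Q\|\Xi\|_F^2\to0$.

Expand the square over pairs $(a,a')$. A pair that agrees exactly on $F$ contributes
$$
\tilde{\mathbf E}_F\bigl[1_{\mathcal Y}L_{a,F}\operatorname{tr}(\Phi_a\Phi_{a'})\bigr].
$$
If $F$ is empty, then $L_{a,F}=1$ and $\xi,\xi',y$ are independent, so the term vanishes. For other $F$, Cauchy–Schwarz bounds it by $Cn^2\|1_{\mathcal Y}L_{a,F}\|_{L^2(\tilde P_F)}$.

Under $\tilde P_F$, the variable $\log L_{a,F}-\frac n2\log(v/v_F)$ has the law of $(1-v_F/v)^{1/2}g^Tg'$, for independent standard Gaussian $g,g'\in\mathbf R^n$. Also $1-v_F/v\le\rho$. So for $\rho\le1/8$,
$$
\tilde{\mathbf E}_FL_{a,F}^2\le(1-\rho)^{-n}(1-4\rho)^{-n/2}\le e^{6\rho n}.
$$

For $\rho>1/8$, we use the pointwise bound $1_{\mathcal Y}L_{a,F}\le v^{\rho n/2}e^n$. Our choices give $\frac n2\log v\le(1-\varepsilon/2)s_1\log d$ and $n=o(s_1\log d)$. So this bound is at most $d^{(1-\varepsilon/3)|F|}$. Summing over $F$,
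$$
\mathbf E_Q\|\Xi\|_F^2\le Cn^2\Bigl\{\bigl(1+e^{3n/s_1}/d\bigr)^{s_1}-1+2^{s_1}d^{-\varepsilon s_1/24}\Bigr\}\le s^4p^{-1+o(1)}\to0 .\qquad∎
$$
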